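\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Proj}{\mathcal{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}

\title{Regularity-Free Convergence of\\
Alternating Projections on Semialgebraic Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alternating projections between two bounded semialgebraic sets, started near the
intersection, are known to approach it. Convergence of the iterates themselves
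has been proved only when the sets meet transversally or one of them is regular.
We show that neither hypothesis is needed: the whole sequence converges, at a
power rate, for every choice of nearest points. For finitely many semialgebraic
\emph{cones}, such as low-rank and sparse matrices, convergence holds from every
starting point and for every order of the projections. Both results follow from
one inequality. Along any bounded sequence of projections onto finitely many
closed subanalytic sets, the squared displacement is at most a constant times
the sum of the squared steps. Competitor arguments, adapted from a recent
analysis of error feedback, then show that this sum is finite. The even and odd
subsequences can both have infinite length, which rules out the usual
Kurdyka--{\L}ojasiewicz proof. Exact instances show that the rate is attained
and that both convergence results fail for general closed cones.
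\end{abstract}

\section{Introduction}\label{sec:intro}

The simplest way to look for a point common to several sets is to project onto
them in turn. For closed convex sets in $\R^n$ with a common point the iterates
converge, whatever the order~\cite{AC}. The method is also widely applied to
sets that are far from convex. Cadzow's signal enhancement
algorithm~\cite{Cadzow}, for example, cycles through a list of desired
properties of a matrix, one of which is low rank. Such sets have singular
points, and the projections onto them are multivalued and discontinuous.

Existing convergence theorems avoid these features by assuming that the sets
meet transversally, or that one of them is regular in a sense approximating
convexity~\cite{LLM,DIL,NR,Noll}. Without such hypotheses the strongest result
we know is that of Drusvyatskiy, Ioffe and Lewis~\cite{DIL}: for two bounded
semialgebraic sets, alternating projections started close enough have all their
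cluster points in the intersection. This leaves open whether the iterates
converge or wander along the intersection forever, as they can for general
compact sets~\cite{BN}. The standard way to answer such a question is to prove,
by the Kurdyka--{\L}ojasiewicz inequality, that the iterates in one of the sets
form a path of finite length. Here that statement is false
(Proposition~\ref{prop:cusps}).

Our starting point comes from a different subject. In an analysis of error
feedback, Moayedikia~\cite{Moay} controls the projection onto a nonconvex cone
using only \emph{competitors}: points that are known to lie in the cone, such as
a multiple of the current projection or of a re-injected earlier one. The
resulting estimates concern distances and not minimisers, so they survive ties
and singular-value crossings. Applied to successive projections onto closed
cones, the orthogonal splitting of \cite[Lemma~3.1]{Moay} gives
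\begin{equation}\label{eq:pyth}
  \sum_{r=0}^{t-1}\norm{x_{r+1}-x_r}^2\;=\;\norm{x_0}^2-\norm{x_t}^2 .
\end{equation}
So competitors make the steps square-summable with no regularity at all. For a
general sequence this is much weaker than convergence. We show that for
projections onto semialgebraic sets it is enough, because on bounded regions
\begin{equation}\label{eq:headline}
  \norm{x_t-x_s}^2\;\le\;C\sum_{r=s}^{t-1}\norm{x_{r+1}-x_r}^2 ,
\end{equation}
with $C$ independent of the number of steps, of their order and of the choice of
nearest points. The Cauchy--Schwarz inequality would give $t-s$ in place of $C$.

Theorem~\ref{thm:main} proves \eqref{eq:headline}, also for relaxed and averaged
projections. The proof approximates a linear function by one whose gradient is
Lipschitz and tangent to all the sets, so that each projection changes it only
to second order. This strategy is due to Kirchheim, Kopeck\'a and
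M\"uller~\cite{KKM1} for families of lines; we carry it out for singular sets by
means of Lipschitz stratifications. Theorem~\ref{thm:cones} combines
\eqref{eq:pyth} and \eqref{eq:headline} into global convergence for any number
of cones. For two sets that are not cones, re-injecting the previous iterate and
using it as a competitor replaces \eqref{eq:pyth}. The result is
Theorem~\ref{thm:two}, which upgrades the subsequence convergence of~\cite{DIL}
to convergence of the whole sequence, with a rate and with no added hypothesis.

Two limitations should be stated at the outset. The constant $C$ comes from an
existence theorem, and we do not estimate it. And for three or more sets that
are not star-shaped about a common point, we reduce convergence to
square-summability of the steps but do not prove the latter.

\section{Setting}\label{sec:setting}

\subsection{The recursion}

\begin{assumption}[Tame sets]\label{as:tame}
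The sets $A_1,\dots,A_m\subseteq\R^n$ are nonempty, closed and subanalytic.
\end{assumption}

\noindent
Every semialgebraic set, that is, every finite Boolean combination of sets
defined by polynomial inequalities, is subanalytic. We write $\Proj_A(x)$ for
the set of points of $A$ nearest to $x$, and study the recursion
\begin{equation}\label{eq:rec}
  x_{t+1}=x_t+\sum_{i=1}^m\lambda_{t,i}\,(y_{t,i}-x_t),
  \qquad y_{t,i}\in\Proj_{A_i}(x_t),
\end{equation}
with weights $\lambda_{t,i}\ge0$ such that
$\Lambda_t:=\sum_i\lambda_{t,i}\le2$. The weights and the nearest points are
otherwise arbitrary. The \emph{energy} of step $t$ is
\begin{equation}\label{eq:energy}
  e_t:=\sum_{i=1}^m\lambda_{t,i}\dist(x_t,A_i)^2,
  \qquad\text{and}\qquad \norm{x_{t+1}-x_t}^2\le\Lambda_te_t
\end{equation}
by Cauchy--Schwarz. A plain projection is the case of one weight equal to $1$
and the others $0$, and then $e_t=\norm{x_{t+1}-x_t}^2$.

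\subsection{Notation}

Norms are Euclidean for vectors and operator norms for linear maps, and
$\Ball_R$ is the closed ball of radius $R$ about the origin. A \emph{field} on a
set is a map from that set to $\R^n$. Given a length scale $\eta>0$, we measure
a field $\omega$ and a function $\Phi\in C^1(\R^n)$ by
\[
  \norm{\omega}_\eta:=\max\{\sup\norm{\omega},\ \eta\Lip(\omega)\},
  \qquad
  [\Phi]_\eta:=\max\{\eta^{-1}\sup|\Phi|,\ \norm{\nabla\Phi}_\eta\}.
\]
A set $Z$ is \emph{$K$-quasiconvex} if any $x,y\in Z$ are joined by a
rectifiable arc in $Z$ of length at most $K\norm{x-y}$.

\subsection{Relation to existing results}

Table~\ref{tab:results} sorts the nearest results by what they assume. Those
that conclude convergence for nonconvex sets restrict either the way the sets
meet or the singularities of one of them.

\begin{table}[h]\centering\footnotesize
\begin{tabular}{llll}
\toprule
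result & sets & further hypothesis & conclusion\\
\midrule
Lewis--Luke--Malick~\cite{LLM} & two, closed & transversal, one super-regular
  & local convergence\\
Drusvyatskiy--Ioffe--Lewis~\cite{DIL} & two, closed & intrinsically transversal
  & local convergence\\
Noll--Rondepierre~\cite{NR} & two, subanalytic & one H\"older regular
  & local convergence\\
Drusvyatskiy--Ioffe--Lewis~\cite{DIL} & two, semialgebraic & bounded
  & local, subsequences\\
\midrule
Theorem~\ref{thm:two} & two, subanalytic & \textbf{none} & local convergence\\
Theorem~\ref{thm:cones} & $m$ subanalytic cones & \textbf{none}
  & global convergence\\
\bottomrule
\end{tabular}
\caption{Convergence results for projections onto nonconvex sets.}
\label{tab:results}
\end{table}

\section{Tangential structure of the sets}\label{sec:structure}

\subsection{Three classical theorems}

This section uses three published results, which we state in the form needed.

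\begin{theorem}[Lipschitz stratification~\cite{Most,Par88,Par94}; see
also~\cite{NV}]\label{thm:strat}
Let $X\subseteq\R^n$ be nonempty, compact and subanalytic, and let $\mathcal Y$
be a finite family of compact subanalytic subsets of $X$. There are a constant
$K\ge1$ and compact subanalytic sets
$\emptyset=X^{-1}\subsetneq X^0\subseteq\dots\subseteq X^n=X$ with the following
properties.
\begin{enumerate}
\item[(i)] Each $M^j:=X^j\setminus X^{j-1}$ is empty or a $j$-dimensional $C^1$
submanifold of $\R^n$. Each member of $\mathcal Y$ is a union of connected
components of the $M^j$.
\item[(ii)] For $x\in M^j$ let $T_x$ be the tangent space of $M^j$ at $x$, and
call a field $v$ \emph{tangent} if $v(x)\in T_x$ throughout its domain. If
$j\ge1$ and $W$ is compact with $X^{j-1}\subseteq W\subseteq X^j$, then every
$L$-Lipschitz tangent field on $W$ extends to a $KL$-Lipschitz tangent field on
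$X$.
\end{enumerate}
\end{theorem}

\noindent
Property (ii) is Parusi\'nski's characterisation of Mostowski's conditions. In
the sources the constant of the extension is $K(L+L')$, where $L'$ bounds the
field on the lowest nonempty $X^j$. Adding a singleton to $\mathcal Y$ forces
$X^0\neq\emptyset$, and tangent fields vanish on $X^0$, so $L'=0$.

\begin{theorem}[Quasiconvex decomposition~\cite{Kur}]\label{thm:qc}
Every compact subanalytic set is a finite union of sets that are
$K$-quasiconvex for some $K<\infty$.
\end{theorem}

\begin{theorem}[Whitney extension~{\cite[Ch.~VI, Thm.~4]{Stein}}]
\label{thm:whitney}
Let $F\subseteq\R^n$ be closed, let $\eta>0$, and let $\nu$ be a field on $F$
with
\[
  \norm{\nu}_\eta\le N,\qquad
  |\ip{\nu(x)}{y-x}|\le\frac N\eta\norm{x-y}^2\quad(x,y\in F).
\]
Then there is $\Phi\in C^1(\R^n)$ with $\Phi=0$ and $\nabla\Phi=\nu$ on $F$, and
$[\Phi]_\eta\le c_nN$, where $c_n$ depends only on $n$.
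\end{theorem}

\noindent
For $\eta=1$ this is the cited theorem applied to the jet $(0,\nu)$. For general
$\eta$, apply that case to $x\mapsto\nu(\eta x)$ on $F/\eta$, obtaining
$\tilde\Phi$, and put $\Phi(x)=\eta\tilde\Phi(x/\eta)$.

\subsection{Orthogonal splitting of a field}

For the rest of the section fix $X$ and a stratification as in
Theorem~\ref{thm:strat}, and let $\Pi_x$ be the orthogonal projection onto
$T_x$. Decompose each $X^j$ by Theorem~\ref{thm:qc}, and enlarge $K$ so that all
the pieces are $K$-quasiconvex. The tangent spaces of $M^j$ may turn arbitrarily
fast near $X^{j-1}$, but this does no harm to a field that vanishes there.

\begin{lemma}[Tangential and normal parts]\label{lem:split}
Let $\omega$ be an $L$-Lipschitz field on $X^j$ that vanishes on $X^{j-1}$, and
put $\tau(x)=\Pi_x\omega(x)$ and $\nu=\omega-\tau$. Then $\tau$ is
$(K+1)L$-Lipschitz and $\nu$ is $(K+2)L$-Lipschitz. If $Z\subseteq X^j$ is
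$K$-quasiconvex, then
\begin{equation}\label{eq:jet}
  |\ip{\nu(x)}{y-x}|\le K^2(K+2)L\norm{x-y}^2\qquad(x,y\in\overline Z).
\end{equation}
\end{lemma}

\begin{proof}
For $j=0$ we have $\tau=0$, and $Z$ has at most one point because $X^0$ is
finite. Let $j\ge1$, take $x,y\in M^j$, and put $\rho=\dist(x,X^{j-1})>0$. For a
unit vector $w\in T_x$, the field equal to $w$ at $x$ and to $0$ on $X^{j-1}$ is
tangent and $\rho^{-1}$-Lipschitz. Its extension $v$ from
Theorem~\ref{thm:strat}(ii) satisfies $v(y)\in T_y$ and
$\norm{v(y)-w}\le K\norm{x-y}/\rho$. Since $T_x$ and $T_y$ have the same
dimension,
\[
  \norm{\Pi_x-\Pi_y}=\norm{(I-\Pi_y)\Pi_x}\le K\norm{x-y}/\rho .
\]
As $\norm{\omega(x)}\le L\rho$, it follows that
\[
  \norm{\tau(x)-\tau(y)}
  \le\norm{\Pi_x-\Pi_y}\,\norm{\omega(x)}+\norm{\omega(x)-\omega(y)}
  \le(K+1)L\norm{x-y}.
\]
If instead $x\in X^j$ and $y\in X^{j-1}$, then $\tau(y)=0$ and
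$\norm{\tau(x)}\le\norm{\omega(x)}\le L\norm{x-y}$. This proves both Lipschitz
bounds.

Now join $x,y\in Z$ by a unit-speed arc $\gamma:[0,\ell]\to Z$ with
$\ell\le K\norm{x-y}$. Wherever $\gamma'(s)$ exists,
$\ip{\nu(\gamma(s))}{\gamma'(s)}=0$. Indeed, if $\gamma(s)\in X^{j-1}$ then
$\nu(\gamma(s))=0$. Otherwise $\gamma$ stays in $M^j$ near $s$, because $M^j$ is
open in $X^j$, and so $\gamma'(s)\in T_{\gamma(s)}$. Hence
\[
  |\ip{\nu(x)}{y-x}|
  =\Big|\int_0^\ell\ip{\nu(x)-\nu(\gamma(s))}{\gamma'(s)}\,ds\Big|
  \le(K+2)L\,\ell^2 .
\]
This is \eqref{eq:jet} on $Z$, and it passes to $\overline Z\subseteq X^j$ by
continuity of $\nu$.
\end{proof}

\subsection{Test functions with tangent gradient}

\begin{proposition}[Tangent approximation of a linear function]\label{prop:test}
There is $K_*<\infty$ such that, for every unit vector $u$ and every $\eta>0$,
some $\Psi\in C^1(\R^n)$ satisfies
\[
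  \sup_{x\in\R^n}|\Psi(x)-\ip{u}{x}|\le K_*\eta,
  \qquad
  \Lip(\nabla\Psi)\le K_*/\eta,
  \qquad
  \nabla\Psi(y)\in T_y\quad(y\in X).
\]
\end{proposition}

\noindent
The proof is in Appendix~\ref{app:proofs}. It writes the constant field $u$ on
$X$ as a tangent field plus the gradient of a small function, one quasiconvex
piece at a time and in order of dimension. On each piece the tangential part of
the remaining field is extended by Theorem~\ref{thm:strat}, and its normal part
is realised as a gradient by Theorem~\ref{thm:whitney}. Two sheets of the same
dimension may lie very close together, which is why the pieces are treated
separately: once the field has been removed on one sheet, it is automatically
small on the other.

\section{The displacement bound}\label{sec:bound}

\subsection{Main result}

\begin{theorem}[Displacement is bounded by energy]\label{thm:main}
Let Assumption~\ref{as:tame} hold and let $R>0$. There is $C_R<\infty$,
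depending only on $R$ and the sets, such that every sequence \eqref{eq:rec} with
$x_s,\dots,x_{t-1}\in\Ball_R$ satisfies
\begin{equation}\label{eq:main}
  \norm{x_t-x_s}^2\;\le\;C_R\sum_{r=s}^{t-1}e_r .
\end{equation}
\end{theorem}

\begin{corollary}[Finite energy implies convergence]\label{cor:energy}
Under Assumption~\ref{as:tame}, every bounded sequence \eqref{eq:rec} with
$\sum_te_t<\infty$ converges. Its limit lies in each $A_i$ for which
$\sum_t\lambda_{t,i}=\infty$.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:energy}]
Put $R'=2R+\max_i\dist(0,A_i)$, so that $y_{r,i}\in\Ball_{R'}$ for $s\le r<t$.
Apply \S\ref{sec:structure} to the family $\mathcal Y=\{A_i\cap\Ball_{R'}\}_i$
and its union $X$. The connected component of the stratum through $y_{r,i}$ lies
in $A_i$, so all its points are competitors in the projection. Thus $y_{r,i}$
minimises the distance to $x_r$ on that manifold, and
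\begin{equation}\label{eq:normal}
  x_r-y_{r,i}\perp T_{y_{r,i}} .
\end{equation}
Take $\Psi$ from Proposition~\ref{prop:test}. By \eqref{eq:normal},
\[
  |\ip{\nabla\Psi(x_r)}{y_{r,i}-x_r}|
  =|\ip{\nabla\Psi(x_r)-\nabla\Psi(y_{r,i})}{y_{r,i}-x_r}|
  \le\frac{K_*}{\eta}\dist(x_r,A_i)^2 .
\]
Multiply by $\lambda_{r,i}$ and sum over $i$. With Taylor's formula,
\eqref{eq:energy} and $\Lambda_r\le2$, this gives
\[
  |\Psi(x_{r+1})-\Psi(x_r)|
  \le\frac{K_*}{\eta}e_r+\frac{K_*}{2\eta}\norm{x_{r+1}-x_r}^2
  \le\frac{2K_*}{\eta}e_r .
\]
Write $E=\sum_{r=s}^{t-1}e_r$. Summing over $r$ and replacing $\Psi$ by the
linear function at the two endpoints,
\[
  |\ip{u}{x_t-x_s}|\le2K_*\eta+2K_*E/\eta .
\]
This holds for all unit $u$ and all $\eta>0$. Taking the supremum over $u$ and
the infimum over $\eta$ gives \eqref{eq:main} with $C_R=16K_*^2$.

Under the hypotheses of the corollary, \eqref{eq:main} shows that the sequence
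is Cauchy. If the limit is not in $A_i$, then $\dist(x_t,A_i)$ is eventually
bounded away from zero, and $\sum_te_t<\infty$ forces
$\sum_t\lambda_{t,i}<\infty$.
\end{proof}

\begin{remark}[No continuity of the projection is used]
The nearest points enter the proof only through \eqref{eq:normal} and their
boundedness. The function $\Psi$ is constructed from the sets alone. The
sequence may therefore hit singular points and switch between branches as often
as it likes.
\end{remark}

\subsection{Necessity of tameness}

The identity \eqref{eq:pyth} holds for all closed cones, but convergence does
not. The following instance is a conical version of the spiral of Bauschke and
Noll~\cite{BN}. Its proof is in Appendix~\ref{app:proofs}.

\begin{proposition}[Divergence for closed cones]\label{prop:spiral}
There are closed cones $A,B\subseteq\R^3$ and a sequence of alternating
projections between them, each single-valued, whose cluster points form a circle
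of positive radius in $A\cap B$.
\end{proposition}

\begin{remark}[Smoothness does not suffice for the bound]
Let $A=[0,1]\times\{0\}$ and let $B$ be the graph over $[0,1]$ of
$g(z)=e^{-1/z}$, with $g(0)=0$. Two projections take $(z,0)$, $z>0$, to $(w,0)$,
where $0<w<z$ and $z-w=g(w)g'(w)$. So the iterates tend to the origin. Since
$g'\le1$ and $g(w)=w^2g'(w)$, the energy of these two steps is
\[
  g(w)^2\big(2+g'(w)^2\big)\le3w^2(z-w)\le z^3-w^3 .
\]
Starting from $(z,0)$, the squared displacement tends to $z^2$ while the total
energy is at most $z^3$. Letting $z\to0$ shows that no constant works in
\eqref{eq:main}.
\end{remark}

\section{Consequences for convergence}\label{sec:conseq}

Theorem~\ref{thm:main} reduces convergence to an energy estimate. We obtain one
in two settings, each time from a competitor.

\subsection{Cones: any start and any order}

The rescaling argument of~\cite{Moay} yields an inequality even when only
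shrinking is allowed. Call $A$ \emph{star-shaped} if $\mu A\subseteq A$ for all
$\mu\in[0,1]$. Cones are star-shaped, and so are their intersections with convex
sets that contain the origin.

\begin{theorem}[Global convergence]\label{thm:cones}
Let Assumption~\ref{as:tame} hold, let every $A_i$ be star-shaped, and suppose
$\Lambda_t\le2-\varepsilon$ for some $\varepsilon>0$ and all $t$. Then every
sequence \eqref{eq:rec} converges, its limit $x_\infty$ lies in each $A_i$ with
$\sum_t\lambda_{t,i}=\infty$, and
\[
  \norm{x_t-x_\infty}^2\le\frac{C_R}{\varepsilon}
  \big(\norm{x_t}^2-\norm{x_\infty}^2\big)\qquad\text{whenever }x_0\in\Ball_R .
\]
If the $A_i$ are cones, $C_R$ may be replaced by $C_1$ for every $x_0$.
\end{theorem}

\begin{proof}
Let $y\in\Proj_{A_i}(x)$. The points $\mu y$ with $\mu\in[0,1]$ are competitors,
so the derivative of $\norm{x-\mu y}^2$ at $\mu=1$ is nonpositive. This says
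$\ip{x-y}{y}\ge0$, or equivalently $\ip{x}{y-x}\le-\norm{x-y}^2$. With
\eqref{eq:energy},
\[
  \norm{x_{t+1}}^2\le\norm{x_t}^2-2e_t+\Lambda_te_t
  \le\norm{x_t}^2-\varepsilon e_t .
\]
So the sequence stays in $\Ball_R$ and has finite energy, and
Corollary~\ref{cor:energy} applies. Moreover
$\varepsilon\sum_{r\ge t}e_r\le\norm{x_t}^2-\norm{x_\infty}^2$, and
\eqref{eq:main} gives the estimate. For cones, a positive multiple of a sequence
\eqref{eq:rec} is again such a sequence, so we may rescale to $x_0\in\Ball_1$.
\end{proof}

\begin{remark}[Algorithms covered]\label{rem:examples}
Rank bounds on a matrix or on an unfolding of a tensor define closed
semialgebraic cones. So do sparsity, nonnegativity, positive semidefiniteness
and linear structure. Cadzow's algorithm~\cite{Cadzow} therefore converges, from
every input, for any finite list of such properties, to a point that has them
all. One instance alternates truncated \textsc{svd} with top-$k$ selection.
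Another truncates the unfoldings of a tensor in turn and then removes its
negative entries, as in~\cite{SMB}, provided the truncations are exact. The
theorem does not say that the limit is nonzero, or that it is a best
approximation of $x_0$.
\end{remark}

\subsection{Two sets: re-injecting the previous iterate}

Let $A,B$ be nonempty, closed and subanalytic. An \emph{alternating sequence}
has $x_0\in A$, $x_{t+1}\in\Proj_B(x_t)$ for even $t$, and
$x_{t+1}\in\Proj_A(x_t)$ for odd $t$. Write $d_t=\norm{x_{t+1}-x_t}$, so that
$e_t=d_t^2$. Since $x_t$ is a competitor in the projection of $x_{t+1}$, we have
$d_{t+1}\le d_t$.

To quantify this decrease, let $f(a,b)=\frac12\norm{a-b}^2$ on $A\times B$ and
$f=+\infty$ elsewhere, and let $\partial f$ be its limiting subdifferential. We
mix the previous iterate into the point being projected. The resulting point is
used only in the analysis.

\begin{lemma}[Re-injected competitor]\label{lem:reinject}
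Let $a\in A$, $b\in\Proj_B(a)$, $d=\norm{a-b}$ and $d_+=\dist(b,A)$. Every
$z\in\Proj_A\big(\frac12(a+b)\big)$ satisfies
\[
  d_+\le\norm{z-b}\le d,\qquad
  \norm{z-a}^2\le d^2-d_+^2,\qquad
  (a-z,\,a-z)\in\partial f(z,b).
\]
\end{lemma}

\begin{proof}
The point $z$ minimises $\norm{\cdot-a}^2+\norm{\cdot-b}^2$ over $A$, and $a$ is
a competitor. Hence $\norm{z-a}^2+\norm{z-b}^2\le d^2$. Together with
$\norm{z-b}\ge d_+$ this gives the first two claims. The vector $a+b-2z$ is a
proximal normal to $A$ at $z$, and $a-b$ is a proximal normal to $B$ at $b$.
Adding this pair to the gradient $(z-b,\,b-z)$ of the smooth part of $f$ gives
the subgradient $(a-z,\,a-z)$.
\end{proof}

We also need the {\L}ojasiewicz inequality of Bolte, Daniilidis and
Lewis~\cite[Thm.~3.1]{BDL}. It states that if a subanalytic function $f$ has
closed domain and is continuous on it, then near each critical point $\bar p$
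there are $c>0$ and $\theta\in[0,1)$ such that
$\norm{\xi}\ge c|f(p)-f(\bar p)|^\theta$ for all $\xi\in\partial f(p)$ with
$f(p)\ne f(\bar p)$. Fix $R>0$ and apply this at the minimisers $(x,x)$ with
$x\in A\cap B\cap\Ball_{R+2}$. Finitely many of the resulting neighbourhoods
cover this compact set of minimisers. By compactness they also contain all pairs
in $(A\cap\Ball_{R+2})\times(B\cap\Ball_{R+2})$ with $\norm{a-b}$ small. Since
$\theta$ may be increased, there are $c,\delta_0\in(0,1]$ and
$\vartheta\in[0,1)$ such that
\begin{equation}\label{eq:loj}
  \norm{\xi}\ge c\norm{a-b}^{1+\vartheta}
  \quad\text{for all }\xi\in\partial f(a,b)
  \text{ with }a,b\in\Ball_{R+2},\ \norm{a-b}\le\delta_0 .
\end{equation}

\begin{theorem}[Convergence of alternating projections]\label{thm:two}
Let $A,B\subseteq\R^n$ be nonempty, closed and subanalytic, let $R>0$, and let
$\vartheta$ be as in \eqref{eq:loj}. There are $\delta,C>0$ such that every
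alternating sequence with $x_0\in A\cap\Ball_R$ and $\dist(x_0,B)\le\delta$
converges to a point $x_\infty\in A\cap B$, and
\begin{equation}\label{eq:rate}
  \norm{x_t-x_\infty}\le C\,d_t^{\,1-\vartheta}\qquad(t\ge0).
\end{equation}
The right-hand side is $O\big(t^{-(1-\vartheta)/(2\vartheta)}\big)$ if
$\vartheta>0$, and decays geometrically if $\vartheta=0$.
\end{theorem}

\begin{proof}
Put $c_1=c^2/8$ and $C=\big(C_{R+1}/((1-\vartheta)c_1)\big)^{1/2}$, with
$C_{R+1}$ from Theorem~\ref{thm:main}. Choose $\delta\in(0,\delta_0]$ with
$C\delta^{1-\vartheta}\le1$. Then $d_t\le\delta\le1$ for all $t$.

Suppose $x_t\in\Ball_{R+1}$. Apply Lemma~\ref{lem:reinject} with $a=x_t$ and
$b=x_{t+1}$, exchanging $A$ and $B$ if $t$ is odd, so that $d=d_t$ and
$d_+=d_{t+1}$. Both $z$ and $b$ are within $d_t$ of $x_t$, hence in
$\Ball_{R+2}$. By \eqref{eq:loj},
\[
  2(e_t-e_{t+1})\ge2\norm{z-a}^2\ge c^2\norm{z-b}^{2+2\vartheta}
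  \ge c^2e_{t+1}^{1+\vartheta}.
\]
If $e_{t+1}\ge e_t/2$, this gives
\begin{equation}\label{eq:decrease}
  e_t-e_{t+1}\ge c_1e_t^{1+\vartheta}.
\end{equation}
If $e_{t+1}<e_t/2$, then \eqref{eq:decrease} holds because $e_t\le1$ and
$c_1\le\frac12$. By \eqref{eq:decrease} and the concavity of
$s\mapsto s^{1-\vartheta}$,
\[
  e_t^{1-\vartheta}-e_{t+1}^{1-\vartheta}\ge(1-\vartheta)c_1e_t .
\]

Now suppose $x_0,\dots,x_{T-1}\in\Ball_{R+1}$. Telescoping the last inequality
and using Theorem~\ref{thm:main},
\begin{equation}\label{eq:cauchy}
  \norm{x_T-x_t}^2\le C_{R+1}\sum_{r=t}^{T-1}e_r\le C^2e_t^{1-\vartheta}
  \qquad(0\le t\le T).
\end{equation}
For $t=0$ this gives $\norm{x_T-x_0}\le1$, so $x_T\in\Ball_{R+1}$. By induction
the whole sequence stays in that ball, and \eqref{eq:decrease} and
\eqref{eq:cauchy} hold at all times. By \eqref{eq:decrease}, $e_t\to0$. By
\eqref{eq:cauchy} the sequence is Cauchy and satisfies \eqref{eq:rate}. Its
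limit lies in both closed sets.

If $\vartheta=0$, then \eqref{eq:decrease} gives $e_t\le(1-c_1)^te_0$. If
$\vartheta>0$ and $e_{t+1}>0$, it gives
$e_{t+1}^{-\vartheta}\ge e_t^{-\vartheta}(1-c_1e_t^\vartheta)^{-\vartheta}
\ge e_t^{-\vartheta}+\vartheta c_1$. Hence
$e_t\le(\vartheta c_1t)^{-1/\vartheta}$, which is the stated rate.
\end{proof}

\begin{corollary}[One feasible cluster point is enough]\label{cor:cluster}
An alternating sequence between closed subanalytic sets $A,B$ that has a cluster
point in $A\cap B$ converges to that point. In particular, every bounded
alternating sequence with $d_t\to0$ converges.
\end{corollary}

\begin{proof}
If $\bar x\in A\cap B$ then $d_t\le\norm{x_t-\bar x}$. Apply
Theorem~\ref{thm:two} with $R=\norm{\bar x}+1$, starting from an iterate close
enough to $\bar x$ and exchanging the sets if necessary. If $d_t\to0$, every
cluster point lies in $A\cap B$.
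\end{proof}

\noindent
A positive limiting gap has to be excluded. For $A=\{0\}$ and $B$ the unit
sphere, the odd iterates can be any points of $B$.

\section{An exactly computable instance}\label{sec:exact}

One family of examples shows both that the rate is sharp and that no
finite-length argument could have proved Theorem~\ref{thm:two}.

\begin{proposition}[Infinite length at the predicted rate]\label{prop:cusps}
For an integer $p\ge2$ let $A=\{(z,\pm z^p,0):z\ge0\}$ and
$B=\{(w,0,\pm w^p):w\ge0\}$. Then \eqref{eq:loj} holds with $\vartheta=1-1/p$.
From every $x_0\in A\setminus\{0\}$ there is an alternating sequence with
\[
  \norm{x_t}=\Theta\big(t^{-(1-\vartheta)/(2\vartheta)}\big),
  \qquad
  \sum_{t\text{ even}}\norm{x_{t+2}-x_t}
  =\sum_{t\text{ odd}}\norm{x_{t+2}-x_t}=\infty .
\]
\end{proposition}

\begin{proof}
For points with parameters $z$ and $w$, on any two branches,
$2f=(z-w)^2+z^{2p}+w^{2p}$. Scaling both parameters gives a vector $V$ tangent
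to $A\times B$, whose component in a factor vanishes when that factor is at its
endpoint. On bounded sets $\norm{V}=O(z+w)=O(f^{1/(2p)})$. Every
$\xi\in\partial f$ has $\ip{\xi}{V}=zf_z+wf_w\ge2f$. So
$\norm{\xi}\ge c'f^{1-1/(2p)}$ for some $c'>0$, which is \eqref{eq:loj} with
$\vartheta=1-1/p$.

Let $z_t$ be the first coordinate of $x_t$. Minimising $f$ in one parameter
gives $z_{t+1}+pz_{t+1}^{2p-1}=z_t$, and both signs give nearest points. Hence
$z_t\downarrow0$ and $z_{t+1}^{2-2p}-z_t^{2-2p}\to p(2p-2)$. It follows that
$z_t=\Theta(t^{-1/(2p-2)})$, and $1/(2p-2)=(1-\vartheta)/(2\vartheta)$. Choose
the signs so that $x_{t+2}$ and $x_t$ lie on opposite branches. Then
$\norm{x_{t+2}-x_t}\ge z_t^p=\Theta(t^{-p/(2p-2)})$, and $p/(2p-2)\le1$, so both
series diverge.
\end{proof}

\noindent
In this instance $\sum_{r\ge t}e_r=\Theta(t^{-1/(p-1)})=\Theta(\norm{x_t}^2)$,
so the two sides of \eqref{eq:main} have the same order along the tail.

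\section{Related work}\label{sec:related}

The closest result to Theorem~\ref{thm:two} is the subsequence theorem of
Drusvyatskiy, Ioffe and Lewis~\cite{DIL}. Their proof already applies a
Kurdyka--{\L}ojasiewicz inequality to the distance between a point of $A$ and a
point of $B$, and obtains a decrease of the gap of the kind in
\eqref{eq:decrease}. Lemma~\ref{lem:reinject} is a short route to that decrease,
and we claim no more for it. Its auxiliary point is one step of the damped
scheme of Attouch, Bolte, Redont and Soubeyran~\cite{ABRS}, who prove finite
length for that modified algorithm. The new step is the passage from the gap to
the displacement for the undamped method. Noll and Rondepierre~\cite{NR}, Zhu
and Li~\cite{ZL} and Noll~\cite{Noll} make this passage through a three-point
inequality supplied by regularity of one set. That approach applies when one set
is convex, as in the Hankel case of Cadzow's algorithm. It yields finite length,
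so it cannot cover Proposition~\ref{prop:cusps}.

The use of rescaled and re-injected states as competitors, valid for every
selection, is taken from Moayedikia~\cite{Moay}. That paper bounds the error
buffer of an optimizer and does not study feasibility problems. The Pythagorean
identity for nonconvex cones is older. Zvonarev and Golyandina~\cite{ZG} use it
to show that the steps of Cadzow's iteration vanish and that a subsequence
converges. For the tensor methods of Remark~\ref{rem:examples},
Budzinskiy~\cite{Bud} proves local convergence under regularity and
transversality assumptions, and allows inexact projections, which we do not.

Inequalities of the form \eqref{eq:headline} were proved by Kirchheim, Kopeck\'a
and M\"uller, for lines in~\cite{KKM1} and for subspaces of finite dimension or
codimension in~\cite{KKM2}. The idea of telescoping a function whose Lipschitz
gradient is tangent to the sets, built by Whitney extension, comes from the
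first of these papers. Their constants do not depend on the position of the
subspaces. We prove no such uniformity, but Theorem~\ref{thm:main} allows
curved, singular and mutually tangent sets.

Lipschitz stratifications are due to Mostowski~\cite{Most} and, in the real
case, to Parusi\'nski~\cite{Par88,Par94}. Lai and Song~\cite{LS} used them to
bound the diameter of subgradient sequences, and deduced convergence for step
sizes of order $1/t$. Their argument follows the sequence from stratum to
stratum, whereas ours uses the stratification once, to build a test function.
The steps in Proposition~\ref{prop:cusps} can decay almost as slowly as
$t^{-1/2}$.

\section{Conclusion}\label{sec:concl}

Along a bounded sequence of projections onto subanalytic sets, square-summable
steps imply convergence. Competitor arguments provide square-summability with no
information about the continuity or uniqueness of the projections. Together
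these facts give local convergence of alternating projections for any two closed
semialgebraic sets, and global convergence, in any order, for any finite family
of closed semialgebraic cones.

The main case left open is that of three or more general semialgebraic sets near
a common point. Theorem~\ref{thm:main} applies there, but neither the norm nor
the step length need decrease, and we have no energy estimate. We also give no
rate in terms of $t$ for Theorem~\ref{thm:cones}, and no estimate of $C_R$ for
particular sets such as the low-rank matrices.

\appendix

\section{Proofs}\label{app:proofs}

\subsection*{Proof of Proposition~\ref{prop:test}}

List the quasiconvex pieces of $X^0$, then those of $X^1$, and so on, as
$Z_1,\dots,Z_q$. Put $F_0=\emptyset$ and
$F_l=\overline Z_1\cup\dots\cup\overline Z_l$. Then $F_q=X$, and if $Z_l$ is
listed as a piece of $X^j$,
\[
  X^{j-1}\subseteq F_{l-1}\subseteq F_l\subseteq X^j .
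\]
Let $K_1=\max\{K(K+1),\,c_nK^2(K+2)\}$. Neither $q$ nor $K_1$ depends on $u$ or
$\eta$.

\emph{One piece.} Let $\omega$ be a field on $X$ that vanishes on $F_{l-1}$,
with $\norm{\omega}_\eta\le N$. We claim that there are a tangent field $v$ on
$X$ and a function $\Phi\in C^1(\R^n)$ such that
\begin{equation}\label{eq:onepiece}
  \norm{v}_\eta\le K_1N,\qquad[\Phi]_\eta\le K_1N,\qquad
  \omega-v-\nabla\Phi=0\ \text{ on }F_l .
\end{equation}
Let $Z_l$ be a piece of $X^j$. Since $\omega$ vanishes on $X^{j-1}$,
Lemma~\ref{lem:split} applies with $L=N/\eta$ and gives $\omega=\tau+\nu$ on
$X^j$. Both parts have norm at most $\norm{\omega}$ at each point. In particular
they are bounded by $N$ and vanish on $F_{l-1}$.

If $j=0$ then $\tau=0$, and we take $v=0$. If $j\ge1$, apply
Theorem~\ref{thm:strat}(ii) with $W=X^j$ to extend $\tau$ to a tangent field on
$X$ with Lipschitz constant at most $K(K+1)N/\eta$. Let $v$ be this extension
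followed by the metric projection onto $\Ball_N$. That projection is
$1$-Lipschitz, multiplies each vector by a scalar, and fixes the values of
$\tau$. So $v$ is tangent, $v=\tau$ on $X^j$, and $\norm{v}_\eta\le K_1N$.

Next we check the hypotheses of Theorem~\ref{thm:whitney} for $\nu$ on $F_l$. By
Lemma~\ref{lem:split}, $\norm{\nu}_\eta\le(K+2)N$. For $x,y\in F_l$ there are
three cases. If $x\in F_{l-1}$, then $\nu(x)=0$. If $y\in F_{l-1}$, then
$\norm{\nu(x)}\le\norm{\omega(x)-\omega(y)}\le N\norm{x-y}/\eta$. Otherwise
$x,y\in\overline Z_l$, and \eqref{eq:jet} applies. In every case
\[
  |\ip{\nu(x)}{y-x}|\le K^2(K+2)\frac N\eta\norm{x-y}^2 .
\]
Theorem~\ref{thm:whitney} gives $\Phi$ with $\nabla\Phi=\nu$ on $F_l$ and
$[\Phi]_\eta\le K_1N$. On $F_l$ we have
$\omega-v-\nabla\Phi=\omega-\tau-\nu=0$, which proves \eqref{eq:onepiece}.

\emph{Iteration.} Let $\omega_0$ be the constant field $u$ on $X$, so that
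$\norm{\omega_0}_\eta=1$. For $l=1,\dots,q$, apply \eqref{eq:onepiece} to
$\omega_{l-1}$ to obtain $v_l$ and $\Phi_l$, and set
$\omega_l=\omega_{l-1}-v_l-\nabla\Phi_l$ on $X$. By induction $\omega_l$
vanishes on $F_l$ and $\norm{\omega_l}_\eta\le(1+2K_1)^l$. The sum
$\Phi=\sum_l\Phi_l$ satisfies
\[
  [\Phi]_\eta\le\sum_{l=1}^qK_1(1+2K_1)^{l-1}\le(1+2K_1)^q=:K_* .
\]
Define $\Psi(x)=\ip{u}{x}-\Phi(x)$. The first two assertions follow from the
bound on $[\Phi]_\eta$. Since $\omega_q=0$ on $X$, we have
$\nabla\Psi=\sum_lv_l$ there, and this is a tangent field. \qed

\subsection*{Proof of Proposition~\ref{prop:spiral}}

Consider the curve $u(s)=(1+s^{-2})^{-1/2}(\cos s,\sin s,1/s)$ on the unit
sphere. Its height is $h(s)=(1+s^2)^{-1/2}$. Let $\Gamma$ be the equator. As
$s\to\infty$, the difference $u(s)-(\cos s,\sin s,0)$ tends to zero together
with its first two derivatives. So there is $s_*$ such that the following hold
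for $s,s'\ge s_*$.
\begin{enumerate}
\item[(a)] For $|s'-s|\le1$, the distance $\norm{u(s')-u(s)}$ lies between
$\frac12|s'-s|$ and $2|s'-s|$, and increases strictly as $s'$ moves away from
$s$ on either side.
\item[(b)] Every point of $\Gamma$, and every $u(s')$ with $|s'-s|>1$, differs
from $u(s)$ in height by at least $h(s)-h(s+1)\ge1/(2s^2)$.
\end{enumerate}

Take an even $t_0\ge2$ so large that $2(s_*+2\log t)^2<t$ for all $t\ge t_0$.
Put $s_{t_0}=s_*$, write $u_t=u(s_t)$, and define $s_{t+1}\in(s_t,s_t+1]$ by
$\norm{u_{t+1}-u_t}=1/t$. By (a), $1/(2t)\le s_{t+1}-s_t\le2/t$. Hence
$s_t\to\infty$, the increments tend to zero, and $s_t\le s_*+2\log t$. In
particular the cluster points of $(u_t)$ are exactly the points of $\Gamma$.

Among the points of $\Gamma$ and the $u_r$ with $r\ne t$, the unique nearest to
$u_t$ is $u_{t+1}$. Indeed, the points covered by (b) are at distance at least
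$1/(2s_t^2)>1/t$. Of the others, by (a), those with $r<t$ are at distance at
least $1/(t-1)$, and those with $r>t+1$ are at distance more than $1/t$.

Let $A$ be the union of the rays through $\Gamma$ and through the $u_t$ with $t$
even, and define $B$ in the same way with $t$ odd. These cones are closed, being
generated by compact subsets of the sphere. For $\rho>0$, the unique projection
of $\rho u_t$ onto the other cone is
$\rho\ip{u_t}{u_{t+1}}u_{t+1}=\rho\big(1-\frac1{2t^2}\big)u_{t+1}$. The
alternating sequence started at $u_{t_0}$ therefore has norms decreasing to
$\rho_\infty=\prod_{t\ge t_0}\big(1-\frac1{2t^2}\big)>0$. Its cluster points
form the circle $\rho_\infty\Gamma\subseteq A\cap B$. \qed

\end{document}
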